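# Agnostic Learning with Multiple Objectives Is Harder than Learning Every Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with base objectives $\mathcal L_1,\dots,\mathcal L_p$ can fix weights $\lambda$ and minimize $\sum_k\lambda_k\mathcal L_k$. It can also minimize the worst case over a set $\Lambda$ of weights, as in *Agnostic Learning with Multiple Objectives* (ALMO). At accuracy $\epsilon$, the second task reduces to $O(R/\epsilon^2)$ instances of the first, where $R\le\log p$ is the entropy radius of $\Lambda$. Under uniform convergence these instances can share one sample, so robustness has only an additive cost. We prove that in general the cost is multiplicative, for every algorithm. We construct convex problems in which each fixed mixture is properly learnable from $m$ examples under every distribution, while the agnostic objective requires $\Omega\big(mR/(\epsilon^2\log(R/\epsilon))\big)$ examples. Drawing a fresh sample for each instance is therefore optimal up to a logarithm. The gap can be exponential: every mixture can be learnable at rate $\tilde O(m^{-1/2})$ while the agnostic objective needs $e^{1/\epsilon^2}$ examples, even though its optimal value is easy to estimate. For improper learning over the full simplex, we show that the worst-case cost is $\Theta(m\log p/\epsilon^2)$, already with polynomially many objectives.

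## 1 Motivation

Models are usually judged by several losses at once, and there is rarely an agreed way to weight them. Cortes et al. [2020] proposed to avoid the choice by training against the least favorable weights in a set $\Lambda$. This raises a basic question about their framework. If we know how to learn for every fixed choice of weights, how much more data do we need to learn against the worst one?

In the standard settings, the answer is very little. Cortes et al. [2020] bound the generalization error by a Rademacher complexity plus a term that depends on a cover of $\Lambda$. Súkeník and Lampert [2022] replace the cover by a union bound over the base objectives. The complexities of the model and of the adversary also add up for convex Lipschitz problems [Nemirovski et al., 2009] and for multi-distribution learning of finite and VC classes [Haghtalab et al., 2022, Peng, 2024, Zhang et al., 2024]. Chamon and Ribeiro [2020] reach a similar conclusion for constrained learning.

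These results rely on uniform convergence or on an online algorithm for the model. A problem can be learnable without either [Shalev-Shwartz et al., 2010, Daniely and Shalev-Shwartz, 2014]. For an arbitrary learner, the general method is to play a repeated game, in which an adversary updates the weights and the learner responds [Freund and Schapire, 1999, Chen et al., 2017, Agarwal et al., 2018]. The weights then depend on the data, so the learner's guarantee applies only if each round uses a fresh sample. This multiplies the sample complexity by the number of rounds.

One might expect that a more careful algorithm could avoid this factor. We show that none can. There are problems in which every mixture is learnable from $m$ examples, yet any algorithm for the agnostic objective needs nearly $m$ examples per round of the game. In these problems the losses are linear, the fixed-weight learners are proper and distribution-free, and the objectives differ only by known penalties that do not depend on the data.

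The closest earlier result is that of Klein and Young [2015], who show that $\Omega(\log p/\epsilon^2)$ calls to a best-response oracle are needed. Their bound does not limit how often a sample can be reused, and it does not apply to algorithms that know the losses. Lower bounds in adaptive data analysis do limit reuse [Hardt and Ullman, 2014], including for benchmarks with several criteria [Allouah and Duchi, 2026]. There, however, a hostile analyst chooses the queries, whereas our learner solves one known problem and makes every choice itself. Hanashiro et al. [2026] compare multi-distribution learning with PAC learning under bounded label noise, a restriction that we do not impose.

The rest of the paper proceeds as follows. Section 2 defines the scenario and recalls the upper bound. Section 3 states the lower bounds. Section 4 describes the hard problems, and Section 5 gives the algorithm that learns their fixed mixtures. The remaining proofs are in the appendix.

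## 2 Learning Scenario

In this section, we define the two learning tasks that we compare.

Let $\mathcal Z$ be a finite set of examples, and let $\mathcal H$ be the set of distributions over a finite set of actions. The base losses $\ell_1,\dots,\ell_p$ take values in $[0,1]$ and extend linearly from actions to $\mathcal H$. For a distribution $\mathcal D$ on $\mathcal Z$ and a closed convex set $\Lambda\subseteq\Delta_p$, write

$$\mathcal L_k(h)=\mathbb E_{z\sim\mathcal D}[\ell_k(h,z)],\qquad \mathcal L_\lambda(h)=\sum_{k=1}^p\lambda_k\mathcal L_k(h),\qquad \mathcal L_\Lambda(h)=\max_{\lambda\in\Lambda}\mathcal L_\lambda(h).$$

Hats denote empirical versions, and logarithms are natural. A learner knows everything except $\mathcal D$, may be randomized, and has unlimited computation. It returns $\hat h\in\mathcal H$ and is compared with a benchmark class $\mathcal H_0\subseteq\mathcal H$. The problem is *proper* if $\mathcal H_0=\mathcal H$.

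We say that *the mixtures are learnable at rate $r$* if, for each $\lambda\in\Lambda$, some learner using $m$ i.i.d. examples guarantees

$$\mathbb E[\mathcal L_\lambda(\hat h)]\le\min_{h\in\mathcal H_0}\mathcal L_\lambda(h)+r(m)\qquad\text{for every }\mathcal D.\tag{1}$$

The learner may depend on $\lambda$. The *agnostic excess loss* of a learner is $\mathbb E[\mathcal L_\Lambda(\hat h)]-\min_{h\in\mathcal H_0}\mathcal L_\Lambda(h)$. We write $n$ for the sample size in the agnostic task.

### 2.1 Relationship with No-Regret Learning

Let $u$ be the uniform distribution on $[p]$. The *entropy radius* of $\Lambda$ is $\max_{\lambda\in\Lambda}\mathrm{KL}(\lambda\|u)$, which equals $\log p$ for the full simplex. The following reduction is standard [Freund and Schapire, 1999, Chen et al., 2017].

**Proposition 1.** *Suppose that $\Lambda$ has entropy radius at most $R$ and that the mixtures are learnable at rate $r$. Then $n=T(m+1)$ examples suffice for an agnostic excess loss of at most $r(m)+3\sqrt{R/T}$.*

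*Proof.* In round $t$, choose $\lambda_t\in\Lambda$ and train $h_t$ for $\lambda_t$ on $m$ fresh examples. Let $y_t=(\ell_k(h_t,z_t))_k$ for one more fresh example $z_t$. If $\lambda_t$ is chosen by follow-the-regularized-leader with the relative entropy, then $\max_{\lambda\in\Lambda}\sum_t\langle\lambda-\lambda_t,y_t\rangle\le2\sqrt{RT}$ [Shalev-Shwartz, 2012]. By (1), $\mathbb E\langle\lambda_t,y_t\rangle\le\min_{\mathcal H_0}\mathcal L_\Lambda+r(m)$.

Let $X_k=\sum_t(\mathcal L_k(h_t)-y_{t,k})$. Hoeffding's lemma gives $\mathbb Ee^{\eta X_k}\le e^{\eta^2T/8}$. For $\lambda\in\Lambda$, the variational formula for relative entropy gives $\eta\langle\lambda,X\rangle\le R+\log\sum_ku_ke^{\eta X_k}$. Optimizing $\eta$ yields $\mathbb E\max_{\lambda\in\Lambda}\langle\lambda,X\rangle\le\sqrt{RT/2}$. Adding the three bounds proves the claim for $\hat h=\frac1T\sum_th_t$. □

Thus, if $r(m)\le\epsilon/2$, then $O(mR/\epsilon^2)$ examples give agnostic excess loss $\epsilon$ for any $R\ge1$.

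## 3 Limits of Learning Guarantees

In this section, we show that Proposition 1 is essentially the best possible general guarantee.

**Theorem 2.** *[See Appendix B.1 for the proof.] Let $0<\epsilon\le1/32$ and $R\ge1$, let $s\ge1$ be an integer, and put $N=\lceil R/(16\epsilon^2)\rceil$. There is a proper problem with $\Lambda=\{\lambda:\mathrm{KL}(\lambda\|u)\le R\}$ such that:*

1. *The mixtures are learnable at rate*
$$r(m)=32\,\epsilon\sqrt{\frac sm\log\frac{Nm}s}\qquad(m\ge s).$$
2. *Every learner that uses $n\le sR/(64\epsilon^2)$ examples has agnostic excess loss at least $\epsilon$ under some distribution.*

Here $m=O(s\log N)$ examples learn any fixed mixture to accuracy $\epsilon/2$, or to any other constant fraction of $\epsilon$. With this $m$, the agnostic task requires

$$n=\Omega\left(m\cdot\frac{R}{\epsilon^2\log(R/\epsilon)}\right),\tag{2}$$

which matches Proposition 1 up to the logarithm. The number of objectives is $s$ times a very large function of $N$. For large $s$, the quantity $\log p/\epsilon^2$ is therefore negligible next to $m$. An additive guarantee of the form $O(m+\log p/\epsilon^2)$ then fails by the full factor in (2).

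The rate depends on $R$ only logarithmically, while the lower bound is linear in $R$. This gives an exponential separation.

**Corollary 3.** *For every $0<\epsilon\le1/32$, there is a proper problem with $\Lambda=\Delta_p$ whose mixtures are learnable at rate $32\sqrt{(2+\log m)/m}$, but for which an agnostic excess loss below $\epsilon$ requires more than $e^{1/\epsilon^2}$ examples.*

With many objectives, a problem can be hard for a simple reason: even the worst-case loss of a single model may be hard to estimate. That is not what happens here.

**Proposition 4.** *In the problems of Theorem 2 and Corollary 3, for every $\mathcal D$, every fixed $h\in\mathcal H$ and all $n\ge m\ge s$ (with $s=1$ in the corollary),*

$$\mathbb E\big|\widehat{\mathcal L}_\Lambda(h)-\mathcal L_\Lambda(h)\big|\le\frac{4\epsilon}{\sqrt n},\qquad \mathbb E\Big|\min_{\mathcal H}\widehat{\mathcal L}_\Lambda-\min_{\mathcal H}\mathcal L_\Lambda\Big|\le r(m)+\frac{8\epsilon m}n+\frac{4\epsilon}{\sqrt n}.$$

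Both statements are proved in Appendix B.2. A small sample thus suffices to learn any mixture, to evaluate any proposed model, and to estimate the optimal agnostic loss. It does not suffice to find a model that attains that loss.

For improper learning, the logarithmic gap disappears and polynomially many objectives are enough.

**Theorem 5.** *[See Appendix B.3 for the proof.] Let $0<\epsilon\le1/256$, and let $s\ge1$ and $q\ge\epsilon^{-14}$ be integers. There is an improper problem with $p=sq$ and $\Lambda=\Delta_p$ such that:*

1. *The mixtures are learnable at rate $r(m)=384\,\epsilon\sqrt{(s/m)\log(em/s)}$ for $m\ge s$.*
2. *Every learner that uses $n\le s\log q/(4096\epsilon^2)$ examples has agnostic excess loss at least $\epsilon$ under some distribution.*

Now $m=O(s)$ examples give accuracy $\epsilon/2$ on each mixture. When $q\ge s$, the lower bound is $\Omega(m\log p/\epsilon^2)$, so Proposition 1 is tight up to an absolute constant. Since $r$ does not depend on $q$, no function of $r$ and $\epsilon$ alone bounds the agnostic sample complexity of improper problems.

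## 4 Construction

In this section, we describe the hard problems. The idea is that each example names a model that fits the distribution perfectly, and that further such models cannot be guessed. For fixed weights, one unpenalized model is enough. Against the worst-case weights, the learner must average over more models than the adversary can penalize.

The difficulty lies in (1). A proper learner has to compete with every one of these models under every distribution, including distributions whose examples never name the best model.

### 4.1 Losses

Let $V$ be a finite set of points and $\mathcal B$ a finite set of *local actions*. Each $b\in\mathcal B$ *accepts* a set $A(b)\subseteq V$. Let $\Sigma$ be a finite family of penalties $\sigma\colon\mathcal B\to[-1,1]$, and let $0<\alpha\le1/4$.

We use $s$ copies of this structure, called *slots*. Examples are pairs $(j,z)\in[s]\times V$, and actions are tuples $\mathbf b\in\mathcal B^s$. The objectives are indexed by $(i,\sigma)\in[s]\times\Sigma$:

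$$\ell_{(i,\sigma)}\big(\mathbf b,(j,z)\big)=\frac12+\frac{\sigma(b_i)}4+\alpha\,\mathbf 1[z\notin A(b_j)].\tag{3}$$

The benchmark consists of the distributions over $\mathcal B_0^s$, for a set $\mathcal B_0\subseteq\mathcal B$.

Given $\lambda$, let $a_i(b)=\frac14\sum_\sigma\lambda_{(i,\sigma)}\sigma(b)$. Given $\mathcal D$, let $\pi_i$ be the probability of slot $i$, and let $\rho_i(b)$ be the conditional probability that a point from slot $i$ lies outside $A(b)$. Then

$$\mathcal L_\lambda(\mathbf b)=\frac12+\sum_{i=1}^s\big[a_i(b_i)+\alpha\pi_i\rho_i(b_i)\big].\tag{4}$$

### 4.2 Models That Cannot Be Guessed

For Theorem 2 we use a result from geometric group theory. Brukhim et al. [2022, Section 5] introduced it to learning theory, in the form below, to separate the Natarajan and DS dimensions.

**Theorem 6** (Januszkiewicz and Świątkowski [2003])**.** *For every $N\ge2$, there are a finite group $F$ and subgroups $F_1,\dots,F_N$ with two properties. First, $\bigcap_{j\ne i}F_j\not\subseteq F_i$ for every $i$. Second, the graph on the cosets $gF_i$, in which two distinct cosets are adjacent when they intersect, has no induced cycle of length four.*

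Let $G$ be this graph and $V$ its vertex set. Give $gF_i$ the *color* $i$, and let $\Theta$ be the set of cliques $\theta=\{gF_1,\dots,gF_N\}$ for $g\in F$. Write $\theta_j$ for the vertex of color $j$ in $\theta$. We use only three facts:

- **(G1)** Vertices of the same color are not adjacent.
- **(G2)** For each $\theta\in\Theta$ and each color $j$, some other member of $\Theta$ differs from $\theta$ only in color $j$.
- **(G3)** The common neighbors of two distinct non-adjacent vertices form a clique.

Fact (G1) holds because cosets of one subgroup are disjoint. For (G2), multiply $g$ on the right by an element of $\bigcap_{i\ne j}F_i\setminus F_j$. Fact (G3) restates the absence of induced four-cycles.

There are two kinds of local action. A *vertex action* $v\in V$ accepts $v$ and its neighbors. A *clique action* $K$, where $K$ is any clique of $G$ (possibly empty), accepts exactly $K$. The penalties are all functions $\sigma\in\{\pm1\}^V$ on vertex actions, extended by zero to clique actions. We take $\mathcal B_0=\mathcal B$, so the problem is proper.

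If the points come from a hidden $\theta\in\Theta$, then each observed vertex accepts all of $\theta$. The next lemma shows that the learner can rely on no other action.

**Lemma 7.** *Let $W$ be a subset of some member of $\Theta$, and let $\theta$ be uniform among the members of $\Theta$ that contain $W$. Let $b$ be any local action other than a vertex action in $W$. Then $\Pr[\theta_j\notin A(b)]\ge1/4$ for at least $N-|W|-1$ colors $j$.*

*Proof.* Let $j$ be a color absent from $W$. By (G2), given the other vertices of $\theta$, the vertex $\theta_j$ is uniform over at least two *completions*. A clique contains at most one of them by (G1). This proves the claim for clique actions.

Now let $b=v\notin W$ be a vertex of color $c$. Then $\Pr[\theta_c\ne v]\ge1/2$: the event is certain if $c$ appears in $W$, and the preceding observation applies otherwise. Fix a color $j\ne c$ absent from $W$, and condition on all vertices of $\theta$ except $\theta_j$, with $\theta_c\ne v$. The vertices $v$ and $\theta_c$ are distinct and non-adjacent. By (G3) and (G1), they have at most one common neighbor of color $j$. Every completion is adjacent to $\theta_c$, so $v$ accepts at most one completion. Hence $\Pr[\theta_j\notin A(v)]\ge\frac12\cdot\frac12$. □

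## 5 Algorithm

In this section, we show how to learn a fixed mixture of the losses (3). The algorithm builds a short list of candidates in each slot and selects the empirical best. Its analysis follows the sample compression argument of Littlestone and Warmuth [1986].

**Algorithm 1** (fixed mixture). Input: weights $\lambda$ and $m$ examples.

1. For each slot $i$, let $S_i$ be the sequence of the $m_i$ points observed in that slot.
2. Build a list of local actions from $\lambda$ and $S_i$.
3. Let $\hat b_i$ minimize $a_i(b)+\frac\alpha mX_i(b)$ over the list, where $X_i(b)$ counts the terms of $S_i$ outside $A(b)$.
4. Return $(\hat b_1,\dots,\hat b_s)$.

**Lemma 8.** *[See Appendix A for the proof.] Let $m\ge s$. Suppose that, for all slot counts $m_1,\dots,m_s$ summing to $m$, the lists satisfy the following:*

- *(a) List $i$ has $M_i$ entries, where $\sum_i\log M_i\le sL$. Each entry is a fixed function of the points at no more than two specified positions of $S_i$.*
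- *(b) For every $S_i$ and every $b\in\mathcal B_0$, list $i$ contains some $b'$ with $A(b')\supseteq A(b)\cap S_i$ and $a_i(b')\le a_i(b)+2\alpha/m$.*

*Then Algorithm 1 satisfies (1) with $r(m)=\alpha\sqrt{s/m}\,\big(5+\sqrt{L/2}\big)$.*

For the problem of Section 4.2, let $E_i=\{v\in V:|a_i(v)|>\alpha/m\}$ be the set of vertices that the weights single out. List $i$ consists of:

- **(L1)** the vertices of $E_i$;
- **(L2)** the maximal cliques of the induced graph $G[E_i]$, or the empty clique if $E_i=\emptyset$;
- **(L3)** the points of $S_i$, as vertex actions;
- **(L4)** for each pair of positions in $S_i$ and each color, the common neighbor of that color of the two points.

An entry of (L4) is used only when the two points are distinct and non-adjacent and such a neighbor exists. It is then unique by (G3) and (G1). In all other cases the entry is the empty clique.

These lists exploit a dichotomy. If a vertex accepts two non-adjacent examples, those examples identify it up to its color. Otherwise the examples it accepts form a clique, and any unpenalized one of them can replace it. If all of them lie in $E_i$, the weights have already revealed them, and (L2) supplies a replacement.

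The last case also shows why the algorithm cannot be reused against an adversary. For weights that penalize exactly the observed vertices, (L2) offers the clique formed by the sample. That clique is perfect on the sample and rejects every unseen point.

## 6 Conclusion

We showed that the statistical cost of the worst-case mixture is, in general, the cost of one mixture times the number of rounds in the associated game. This is tight up to a constant for improper learning, and up to a logarithm for proper learning. Additive guarantees for ALMO therefore require more than the learnability of each mixture.

The hard problems are artificial, and the proper one needs a number of objectives exponential in the size of the graph of Theorem 6. It settles the dependence on the entropy radius but not on $p$ itself. We do not know whether proper problems with polynomially many objectives can have an overhead polynomial in $1/\epsilon$. We also do not know whether the gap in Corollary 3 can be made larger than exponential with objectives that differ only by known penalties.

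## Broader Impact

Fairness and safety requirements are often enforced by reweighting losses and retraining on one dataset. Our results show that a guarantee for each fixed weighting does not by itself justify this practice. They are worst-case statements, and they do not show that a particular deployed method overfits.

## A Lemmas

*Proof of Lemma 8.* Fix $\mathbf b^*\in\mathcal B_0^s$ minimizing $\mathcal L_\lambda$, and condition on the slots of the $m$ examples. The points within each slot are then i.i.d.

An entry $b$ of list $i$ depends on at most two points of $S_i$. Let $Y_b$ be the sum of $\rho_i(b)-\mathbf 1[z\notin A(b)]$ over the remaining points. Then $m_i\rho_i(b)-X_i(b)\le2+Y_b$. Hoeffding's lemma, applied conditionally on $b$, gives $\mathbb Ee^{\eta Y_b}\le e^{\eta^2m_i/8}$. Hence

$$\mathbb E\max_b\big[m_i\rho_i(b)-X_i(b)\big]\le2+\sqrt{\tfrac12m_i\log M_i}.$$

By (b) and the choice of $\hat b_i$,

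$$a_i(\hat b_i)+\tfrac\alpha mX_i(\hat b_i)\le a_i(b_i^*)+\tfrac\alpha mX_i(b_i^*)+\tfrac{2\alpha}m.$$

Since $\mathbb EX_i(b_i^*)=m_i\rho_i(b_i^*)$, we obtain

$$\mathbb E\Big[a_i(\hat b_i)+\alpha\tfrac{m_i}m\rho_i(\hat b_i)\Big]\le a_i(b_i^*)+\alpha\tfrac{m_i}m\rho_i(b_i^*)+\tfrac\alpha m\Big(4+\sqrt{\tfrac12m_i\log M_i}\Big).$$

By the Cauchy–Schwarz inequality, the error terms sum to at most $\alpha\big(4s/m+\sqrt{sL/(2m)}\big)$.

It remains to replace $m_i/m$ by $\pi_i$, as (4) requires. Since $|\rho_i(\hat b_i)-\rho_i(b_i^*)|\le1$, this costs at most $\alpha\sum_i|\pi_i-m_i/m|$. The expectation of this cost is at most $\alpha\sum_i\sqrt{\pi_i/m}\le\alpha\sqrt{s/m}$. The claim follows from $s/m\le\sqrt{s/m}$. □

The next bound goes back to Farber [1989]. We include a short proof.

**Lemma 9.** *A graph on $t$ vertices that satisfies (G3) has at most $1+\binom t2$ maximal cliques.*

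*Proof.* The graph with no vertices has one maximal clique, the empty set. Property (G3) passes to induced subgraphs, so it suffices to show that adding a vertex $x$ to a graph $G'$ increases the count by at most the number of vertices of $G'$.

Let $U$ be the set of neighbors of $x$. Each maximal clique of $G'$ either stays maximal or becomes maximal once $x$ is added to it. Any other maximal clique has the form $K\cup\{x\}$, where $K$ is maximal in $G'[U]$ but not in $G'$. Some vertex $y\notin U$ of $G'$ then extends $K$. The common neighbors of $x$ and $y$ form a clique in $U$ that contains $K$, so they are exactly $K$. Thus $y$ determines $K$. □

The last lemma uses random sign matrices in the manner of Klein and Young [2015].

**Lemma 10.** *Let $0<\beta\le1/2$ and $q\ge262N^2e^{\beta^2T}/\beta^2$. There is a matrix $\xi\in\{\pm1\}^{q\times N}$ such that every $\mu\in\{0,\pm\beta\}^N$ with at most $T$ nonzero entries is within $\beta/2$, in each coordinate, of a convex combination of rows of $\xi$.*

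*Proof.* Draw $\xi$ uniformly at random. Put $B=e^{\beta^2T}$ and $q_0=\lceil130NB/\beta^2\rceil$. The matrix contains $2N$ disjoint groups of $q_0$ rows.

Fix $\mu$ and one group. Give a row $x$ the weight $w(x)=\prod_j(1+\mu_jx_j)>0$. Then

$$\mathbb Ew=1,\qquad\mathbb E[w(x)(x_j-\mu_j)]=0,\qquad\mathbb Ew^2\le B.$$

Let $\bar w$ and $Y_j$ be the averages of $w(x)$ and $w(x)(x_j-\mu_j)$ over the group. Chebyshev's inequality gives

$$\Pr[\bar w<1/2]\le\frac{4B}{q_0},\qquad\Pr\big[|Y_j|>\beta/4\big]\le\frac{64B}{\beta^2q_0}.$$

These $N+1$ probabilities sum to at most $65NB/(\beta^2q_0)\le1/2$. Outside these events, the $w$-weighted mean of the rows differs from $\mu$ in coordinate $j$ by $|Y_j|/\bar w\le\beta/2$.

The groups are independent, so all of them fail with probability at most $4^{-N}$. A union bound over at most $3^N$ vectors $\mu$ completes the proof. □

## B Proof of Theorems

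Both lower bounds use the same averaging argument. We draw $\mathcal D$ from a prior under which $\min_{\mathcal H_0}\mathcal L_\Lambda\le1/2$ always holds. For each sample $S$, we exhibit weights $\lambda(S)\in\Lambda$ such that

$$\mathbb E\big[\mathcal L_{\lambda(S)}(\mathbf b)\mid S\big]\ge\tfrac12+\epsilon\qquad\text{for every action }\mathbf b.\tag{5}$$

By linearity, (5) extends to any $\hat h$ chosen from $S$ and independent randomness. Since $\mathcal L_\Lambda\ge\mathcal L_{\lambda(S)}$, every learner then has agnostic excess loss at least $\epsilon$ under some $\mathcal D$.

### B.1 Proof of Theorem 2

Use the problem of Section 4.2 with $N$ colors and $\alpha=8\epsilon$. Note that $N\ge4R/\alpha^2\ge64$.

**Part 1.** Fix $\lambda\in\Lambda$ and $m\ge s$. We verify the conditions of Lemma 8 for the lists (L1)–(L4).

*Condition (b).* Let $b$ be a local action, and let $K=A(b)\cap S_i$.

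- If $b$ is a vertex of $E_i$, it is listed in (L1).
- If $K$ is not a clique, then $b$ is a vertex $v$, and $K$ contains two distinct non-adjacent points. Neither of them is $v$, because $v$ is adjacent to every other point that it accepts. So $v$ is a common neighbor of the two points and is listed in (L4).
- Otherwise $K$ is a clique and $a_i(b)\ge-\alpha/m$. If $K\subseteq E_i$, take for $b'$ a clique in (L2) that contains $K$, for which $a_i(b')=0$. If not, take a vertex $b'\in K\setminus E_i$. It is listed in (L3), accepts $K$, and has $a_i(b')\le\alpha/m$.

*Condition (a).* Entries of (L1) and (L2) do not depend on the sample, and the others depend on at most two points. By Lemma 9,

$$M_i\le|E_i|+(1+|E_i|^2)+m_i+Nm_i^2\le N\big(1+m_i+|E_i|^{1/2}\big)^4.$$

Let $w_i$ be the total weight that $\lambda$ gives to slot $i$. If $w_i=0$, then $E_i=\emptyset$ and the slot can be omitted from the sums below. Otherwise, let $R_i$ be the relative entropy of the law of $\sigma$ given slot $i$ with respect to the uniform law on $\{\pm1\}^V$. The chain rule gives $\sum_iw_iR_i\le R$.

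Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. With Pinsker's inequality, this gives $\sum_v\mathbb E[\sigma(v)\mid i]^2\le2R_i$. Therefore $\sum_va_i(v)^2\le w_i^2R_i/8$, and

$$\sum_i|E_i|^{1/2}\le\frac m\alpha\sum_iw_i\sqrt{\frac{R_i}8}\le\frac m\alpha\sqrt{\frac R8}\le m\sqrt{\frac N{32}}.$$

The average of $1+m_i+|E_i|^{1/2}$ over the slots is thus at most $\frac ms\big(2+\sqrt{N/32}\big)\le\frac ms\sqrt N$. By concavity of the logarithm, (a) holds with $L=4\log(Nm/s)$.

Since $\log(Nm/s)>4$, Lemma 8 bounds the excess loss by

$$\alpha\sqrt{\frac sm}\left(5+\sqrt{2\log\frac{Nm}s}\right)\le4\alpha\sqrt{\frac sm\log\frac{Nm}s},$$

which is the stated rate.

**Part 2.** Draw $\theta^1,\dots,\theta^s$ independently and uniformly from $\Theta$. Let $\mathcal D$ be uniform on the $sN$ examples $(i,\theta^i_j)$. The tuple of clique actions $(\theta^1,\dots,\theta^s)$ has loss $1/2$ on every objective.

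Let $S$ be a sample of size $n\le sR/\alpha^2$, and let $W_i$ be the set of vertices observed in slot $i$. The slots and colors of the examples are independent of the hidden cliques. Given $S$, the clique $\theta^i$ is therefore uniform among the members of $\Theta$ that contain $W_i$.

Define $\lambda(S)$ as follows. The slot $i$ is uniform. Given $i$, the signs $\sigma(v)$ are independent, with mean $\alpha$ on $W_i$ and mean zero elsewhere. A sign of mean $\alpha$ has relative entropy at most $\alpha^2$ with respect to a uniform sign, so

$$\mathrm{KL}(\lambda(S)\|u)\le\frac{\alpha^2}s\sum_i|W_i|\le\frac{\alpha^2n}s\le R.$$

Thus $\lambda(S)\in\Lambda$. Under these weights, $a_i(b)=\alpha/(4s)$ for the vertex actions in $W_i$, and $a_i(b)=0$ for all other local actions. Applying Lemma 7 to the latter, we find that every local action satisfies

$$a_i(b)+\frac\alpha s\,\mathbb E[\rho_i(b)\mid S]\ge\frac\alpha{4s}\left(1-\frac{|W_i|+1}N\right).$$

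Sum over the slots and use (4). Since $n/(sN)\le1/4$ and $N\ge64$,

$$\mathbb E\big[\mathcal L_{\lambda(S)}(\mathbf b)\mid S\big]-\frac12\ge\frac\alpha4\left(1-\frac n{sN}-\frac1N\right)\ge\frac\alpha8=\epsilon.$$

This is (5). □

### B.2 Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* Apply Theorem 2 with $s=1$ and $R=e^{1/\epsilon^2}$. Then $\log N\le2/\epsilon^2$, so $r(m)\le32\sqrt{(2+\log m)/m}$. The lower bound applies to all $n\le R$, because $64\epsilon^2\le1$.

To pass to a full simplex, take as new base losses the finitely many mixtures $\ell_{\lambda(S)}$ used in Part 2. Every mixture of these has its weights in $\Lambda$, so the rate is preserved. The lower bound used no other weights, so it is preserved too. □

*Proof of Proposition 4.* By (3), $\widehat{\mathcal L}_\Lambda(h)$ is a data-independent term plus an average of $n$ i.i.d. variables in $[0,\alpha]$. It is therefore unbiased, with standard deviation at most $\alpha/(2\sqrt n)=4\epsilon/\sqrt n$. This proves the first claim.

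Write $\Phi=\min_{\mathcal H}\mathcal L_\Lambda$ and $\widehat\Phi=\min_{\mathcal H}\widehat{\mathcal L}_\Lambda$. Unbiasedness at a population minimizer gives $\mathbb E\widehat\Phi\le\Phi$.

By the minimax theorem, some $\lambda\in\Lambda$ has $\min_{\mathcal H}\mathcal L_\lambda=\Phi$. Run its learner on $m$ examples drawn with replacement from the sample, and call the result $g$. Applying (1) to the empirical distribution gives $\mathbb E\widehat{\mathcal L}_\lambda(g)\le\mathbb E\widehat\Phi+r(m)$. Given the resampled positions, at least $n-m$ examples are independent of $g$. Hence

$$\mathbb E\widehat{\mathcal L}_\lambda(g)\ge\mathbb E\mathcal L_\lambda(g)-\frac{\alpha m}n\ge\Phi-\frac{\alpha m}n.$$

It follows that $|\mathbb E\widehat\Phi-\Phi|\le r(m)+\alpha m/n$. Finally, changing one example moves $\widehat\Phi$ by at most $\alpha/n$, so the Efron–Stein inequality bounds its variance by $\alpha^2/(4n)$. □

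### B.3 Proof of Theorem 5

Put $\beta=16\epsilon$, $\alpha=4\beta$, $T=\lfloor\log q/(2\beta^2)\rfloor$ and $N=2T$. Then $e^{\beta^2T}\le\sqrt q$ and $N\le\log q/\beta^2$. Since $q\ge\epsilon^{-14}$,

$$\frac{\sqrt q}{\log^2q}\ge\frac{\epsilon^{-7}}{196\log^2(1/\epsilon)}\ge\frac{\epsilon^{-6}}{196}\ge\frac{262}{\beta^6}.$$

So Lemma 10 applies. Let $\xi$ be the matrix that it provides.

**The problem.** We use the losses (3). Let $J=[N]\times\{\pm1\}$ be a set of *indices*, and let $V=J\times\{0,1\}^J$. A symmetric matrix $\theta\in\{0,1\}^{J\times J}$ has *rows* $(\iota,\theta_\iota)\in V$ for $\iota\in J$. There are $q$ penalties $\sigma_1,\dots,\sigma_q$ and two kinds of local action:

- A symmetric matrix $\theta$ accepts exactly its rows, and all its penalties are zero. These actions form $\mathcal B_0$.
- A pair $(v,\omega)$ consists of a point $v=(\iota,x)$, with $\iota=(j,\tau)$, and a vector $\omega\in\{\pm1\}^N$. It accepts a point $(\iota',x')$, with $\iota'=(j',\tau')$, if $\tau'=\omega_{j'}$ or $x_{\iota'}=x'_\iota$. Its penalties are $\sigma_k(v,\omega)=\tau\xi_{kj}$.

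**Part 1.** Fix $\lambda$ and a slot $i$. Let $\omega_j$ be the sign of $\sum_k\lambda_{(i,k)}\xi_{kj}$, with zero counted as positive. Call a point with index $(j,\tau)$ *cheap* if $\tau=-\omega_j$. Every cheap point $v$ has $a_i(v,\omega)\le0$.

Fix one cheap point $v_0$. The list consists of $(v_0,\omega)$ and one entry for each term $z$ of $S_i$. That entry is $(z,\omega)$ if $z$ is cheap, and $(v_0,\omega)$ otherwise. Thus $M_i=m_i+1$, and condition (a) of Lemma 8 holds with $L=\log(em/s)$.

For condition (b), let $\theta\in\mathcal B_0$. If $S_i$ contains a cheap row $z$ of $\theta$, then $(z,\omega)$ accepts every row of $\theta$, because $\theta$ is symmetric. Otherwise every row of $\theta$ in $S_i$ has $\tau=\omega_j$, and $(v_0,\omega)$ accepts it.

Lemma 8 now gives the rate $6\alpha\sqrt{(s/m)\log(em/s)}$, and $6\alpha=384\epsilon$.

**Part 2.** For each slot $i$, independently draw a uniform symmetric matrix $\theta^i$ and uniform signs $\tau^i\in\{\pm1\}^N$. Under $\mathcal D$, the slot $i$ and a number $j\in[N]$ are uniform, and the point is the row of $\theta^i$ with index $(j,\tau^i_j)$. The benchmark action $(\theta^1,\dots,\theta^s)$ has loss $1/2$ on every objective.

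We have $T\ge\log q/(4\beta^2)$, so the assumption on $n$ gives $n\le sT/4$. Let $I_i$ be the set of values of $j$ observed in slot $i$. Call the slot *light* if $|I_i|\le T$. At least $3s/4$ slots are light.

In a light slot, set $\mu_j=\beta\tau^i_j$ for $j\in I_i$ and $\mu_j=0$ otherwise. In any other slot, set $\mu=0$. Let $\lambda(S)$ give weight $1/s$ to each slot, and spread it over the $q$ penalties according to the convex combination that Lemma 10 provides for $\mu$. Every pair $(v,\omega)$ whose point has index $(j,\tau)$ then satisfies

$$s\,a_i(v,\omega)\ge\tfrac14\big(\tau\mu_j-\beta/2\big).\tag{6}$$

We bound $C_i(b)=s\,a_i(b)+\alpha\,\mathbb E[\rho_i(b)\mid S]$ from below. In a light slot there are three cases.

- *A pair whose index $\iota$ was observed.* By (6), $C_i(b)\ge\beta/8$.
- *A pair whose index $\iota$ was not observed.* Take $j'\notin I_i$, and let $\iota'=(j',\tau^i_{j'})$. Given $S$, the sign $\tau^i_{j'}$ is uniform. Given this sign as well, the entry $\theta^i_{\iota'\iota}$ is uniform, since neither row $\iota$ nor row $\iota'$ was observed. The pair therefore rejects row $\iota'$ with probability $1/4$. There are at least $N/2$ such $j'$, so (6) gives $C_i(b)\ge-3\beta/8+\alpha/8=\beta/8$.
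- *A matrix.* It rejects each unobserved row with probability at least $1/2$, because the diagonal entry of that row is uniform. Hence $C_i(b)\ge\alpha/4\ge\beta/8$.

In a slot that is not light, (6) gives $C_i(b)\ge-\beta/8$ for pairs, and $C_i(b)\ge0$ for matrices. By (4),

$$\mathbb E\big[\mathcal L_{\lambda(S)}(\mathbf b)\mid S\big]-\frac12=\frac1s\sum_iC_i(b_i)\ge\left(\frac34-\frac14\right)\frac\beta8=\epsilon.$$

This is (5). □
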